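# What an Ordering Is Worth: Counting with a Learned Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned stratified sampling estimates how many objects satisfy an expensive predicate, and all it takes from a classifier is an ordering of the objects. We determine how much such an ordering can help. If its AUC is at least $1-\delta$, the best variance that an unbiased method can guarantee, relative to simple random sampling, is

$$D(\delta)=\inf_{\ell>0}\ \ell\Big(\delta+\frac1{e^\ell-1}\Big),$$

which is asymptotic to $\delta\ln(1/\delta)$ for small $\delta$. No adaptive unbiased method beats this factor at any sample size $n$. We attain it within $1+o(1)$ whenever $n/\ln(1/\delta)\to\infty$, uniformly in population size and selectivity. In comparison, $H$ optimally placed strata guarantee only $\delta^{1-1/H+o(1)}$. We also find two sharp transitions at $\delta=1/n$. For $\delta=n^{-\alpha}$ and moderate selectivity, neither unbiasedness nor ignorance of the AUC costs anything asymptotically when $\alpha\le1$. For $\alpha>1$, they cost factors of $\alpha$ and $\ln\alpha+1/\alpha$, respectively.

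## 1. Introduction

When a predicate is too expensive to evaluate on every object, its count has to be estimated from a few evaluations. A cheap classifier can suggest where to spend them.

**Example 1 (document review).** We want the number of relevant documents in a large collection, and can afford to read 1,000. A classifier ranks the collection with AUC at least 0.99. That is, at most 1% of the pairs consisting of a relevant and an irrelevant document are in the wrong order. The scores are uncalibrated, the mistakes may be anywhere, and relevant documents may be common or very rare. What accuracy can we promise?

Walenz, Sintos, Roy and Yang [17] proposed *learned stratified sampling* (LSS) for such tasks. To avoid trusting the scores, LSS keeps only their order, cuts it into strata, and samples from these. Their theorems compare the computed strata with the best strata. We ask instead how much information the ordering itself carries about the count, when any method may be used to extract it.

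The answer is the function $D$ above. One predicate evaluation is worth $1/D(1-\mathrm{AUC})$ uniform samples, whatever the selectivity.

| AUC | 0.7 | 0.8 | 0.9 | 0.95 | 0.99 | 0.999 |
|---|---|---|---|---|---|---|
| $1/D$ | 1.14 | 1.40 | 2.19 | 3.65 | 13.4 | 98.9 |

In Example 1, our finite-sample bound makes the 1,000 evaluations as good as 13,000 uniform samples. No unbiased method can promise 13,500.

The upper bound rests on two facts. First, there is a one-query estimator whose variance depends on the labels only through the count and the AUC, so there is no need to learn where the mistakes lie. Second, binary search with random pivots estimates the count without bias even when the labels are not sorted.

We then drop each of the two assumptions, that the method is unbiased and that it is told a bound on the AUC, and compute what each is worth.

## 2. Problem Definition

The $N$ objects are listed by increasing score, with ties broken in advance. The ordering is given, and we do not charge for training. An *input* is the function $y:[0,1]\to\{0,1\}$ that equals the label of object $i$ on $((i-1)/N,i/N]$. A *query* reveals $y(x)$ at one point.

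For an input, or more generally a *profile* $p:[0,1]\to[0,1]$, define

$$\rho_p=\int p,\qquad v_p=\rho_p(1-\rho_p),\qquad I_p=\iint_{x<x'}p(x)(1-p(x')),\qquad \delta_p=I_p/v_p .$$

For the input $y$ we write simply $\rho,v,I$. The count is $N\rho$, the selectivity is $\rho$, and the AUC is $1-\delta_y$. Expanding $I_p=\int(1-x)p-\rho_p^2/2$ gives, for every $t\in[0,1]$,

$$\int(x-\tfrac12)\,p=\frac{v_p}2-I_p,\tag{1}$$

$$\int|x-t|\,\big|p(x)-\mathbf 1[x>t]\big|\,dx=I_p+\frac{(1-t-\rho_p)^2}2.\tag{2}$$

A *method* knows $N$, makes at most $n$ adaptive randomized queries, and outputs $\hat\rho$. It is *unbiased* if $\mathbb E\hat\rho=\rho$ on every input. On an input with $v>0$, its *design effect* is

$$\operatorname{deff}(y)=n\,\mathbb E(\hat\rho-\rho)^2/v .$$

Simple random sampling with replacement has design effect 1. Our goal is to find

$$R(n,\delta)=\inf_{\text{unbiased methods}}\ \sup_{N,\ y:\ \delta_y\le\delta}\operatorname{deff}(y).$$

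Thus upper bounds hold for all $N$, while lower bounds concern populations much larger than the sample.

**The function $D$.** Put $\ell=2h$ and define

$$\varphi(h,\delta)=h(\coth h-1+2\delta),\qquad b(h)=h\coth h-1,$$

with $\varphi(0,\delta)=1$ and $b(0)=0$. Then $D(\delta)=\inf_{h\ge0}\varphi(h,\delta)$. It is concave and nondecreasing, with $D(0)=0$. For $\delta\ge\frac12$, the minimizer is $h(\delta)=0$ and $D=1$. For $0<\delta<\frac12$, strict convexity of $h\coth h$ gives a unique minimizer $h=h(\delta)$, with

$$\coth h-\frac h{\sinh^2h}=1-2\delta,\qquad D(\delta)=\Big(\frac h{\sinh h}\Big)^2.\tag{3}$$

Hence $e^{2h(\delta)}\sim\delta^{-1}\ln(1/\delta)$ and $D(\delta)\sim\delta\ln(1/\delta)$ as $\delta\to0$. We will also use

$$b(h)\le h,\qquad 2h\delta\le\varphi(h,\delta),\qquad h(\delta)\le\ln(1+1/\delta).\tag{4}$$

The last bound follows from the second, since taking $\ell=\ln(1+1/\delta)$ shows $D(\delta)\le2\delta\ln(1+1/\delta)$.

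## 3. Baseline: Stratifying the Ordering

Cut $[0,1]$ into $H$ intervals, where interval $i$ holds a fraction $A_i$ of the positives and a fraction $B_i$ of the negatives. When the sampling fraction is negligible, Neyman allocation has design effect $(\sum_i\sqrt{A_iB_i})^2$. Let $L_H(y)$ be the minimum over all cuts. This is what LSS would achieve if it were given the best boundaries and the true stratum variances for free.

**Theorem 1.** *Let $0<\delta<\frac12$ and $u=h(\delta)/H$. Then*

$$D(\delta)\Big(\frac{\sinh u}u\Big)^2\ \le\ \sup_{\delta_y\le\delta}L_H(y)\ \le\ D(\delta)\,\frac{e^{2u}-1}{2u}.$$

The proof is in Appendix B. For fixed $H$, both sides are $\delta^{1-1/H+o(1)}$ as $\delta\to0$. The default $H=4$ of [17] therefore guarantees $\delta^{3/4+o(1)}$. To come within a constant factor of $D(\delta)$, order $\ln(1/\delta)$ strata are necessary and sufficient.

## 4. Counting Without Strata

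### 4.1 A One-Query Estimator

Given $h>0$ and a guess $r\in[0,1]$ for $\rho$, define

$$z(x)=x-\tfrac12+(r-\tfrac12)\coth h,\qquad w(x)=\sqrt{z(x)^2+\frac{r(1-r)}{\sinh^2h}},$$

$$p_{h,r}(x)=\frac12\Big(1+\frac{z(x)}{w(x)}\Big),\qquad q(x)=\frac1{2h\,w(x)} .$$

The procedure $\mathsf{Draw}(h,r)$ samples $X$ from the density $q$ and returns

$$Y=r+\frac{y(X)-p_{h,r}(X)}{q(X)} .$$

For $h=0$, it returns the label of a uniform point. The choice of $p_{h,r}$ and $q$ makes the second moment linear in the ranks of the positive objects. This gives an exact identity, proved in Appendix A.

**Lemma 1.** *On every input, $\mathbb EY=\rho$ and*

$$\operatorname{Var}Y=\varphi(h,\delta_y)\,v+b(h)\,(r-\rho)^2,$$

*where the first term is read as zero if $v=0$.*

With $h=h(\delta)$ and $\delta_y\le\delta$, the first term is at most $D(\delta)v$. It remains to supply a good guess.

### 4.2 Updating the Guess

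The simplest guess is the running estimate. Write $h=h(\delta)$, $b=b(h)$ and $D=D(\delta)$.

1. Let $\hat\rho_1$ be the label of a uniform point, and let $m_1=D$.
2. For $k=1,\dots,n-1$, obtain $Y$ from $\mathsf{Draw}(h,r)$, where $r$ is $\hat\rho_k$ clipped to $[0,1]$. Then set

$$\hat\rho_{k+1}=\hat\rho_k+\frac{Y-\hat\rho_k}{m_k+b+1},\qquad m_{k+1}=m_k+\frac{m_k}{m_k+b}.$$

We name this method $\mathsf{SeqDraw}$ and analyze it in Appendix C.

**Theorem 2.** *Let $0<\delta<\frac12$. $\mathsf{SeqDraw}$ is unbiased, and on every input with $v>0$,*

$$\operatorname{Var}\hat\rho_n\le\frac{\varphi(h,\max\{\delta,\delta_y\})\,v}{m_n},\qquad m_n\ge n-1-(b+\tfrac12)\ln\frac nD .$$

*In particular, $\operatorname{deff}(y)\le D\,n/m_n$ whenever $\delta_y\le\delta$.*

In Example 1, $m_{1000}\ge973$. An overoptimistic $\delta$ increases the variance bound, but never causes bias.

### 4.3 Starting with a Search

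The overhead in Theorem 2 is quadratic in $\ln(1/\delta)$. A better initial guess reduces the number of queries needed.

The procedure $\mathsf{Search}(k)$ starts with $J=[0,1]$ and repeats the following step $k$ times. It queries a uniform $X\in J$, and keeps the part of $J$ to the left of $X$ if $y(X)=1$, or the part to the right otherwise. It then queries one more uniform $X\in J$ and returns

$$T=1-\max J+|J|\,y(X).$$

**Lemma 2.** *On every input, $\mathbb ET=\rho$ and $\operatorname{Var}T\le kI+2^{-k}v$. Moreover, for all $t>0$,*

$$\Pr[|T-\rho|>2t]\le(16I+2^{-k}v)/t^2 .$$

The method $\mathsf{WarmDraw}$ uses $h=h(\delta)$ and has three stages.

1. Let $r_1$ be the median of three independent runs of $\mathsf{Search}(\lceil\log_2(1/\delta)\rceil)$.
2. Let $r_2$ be the average of $\lceil\sqrt{n\ln(1/\delta)}\rceil$ runs of $\mathsf{Draw}(h,r_1)$, clipped to $[0,1]$.
3. Spend the remaining queries on $\mathsf{Draw}(h,r_2)$ and return their average.

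**Theorem 3.** *There is an absolute constant $C$ such that, for $0<\delta<\frac12$ and $n\ge C\ln(1/\delta)$, $\mathsf{WarmDraw}$ is unbiased and gives*

$$R(n,\delta)\le D(\delta)\Big(1+C\sqrt{\ln(1/\delta)/n}\Big).$$

Both proofs are in Appendix D. The order of the sample-size condition cannot be improved. For fixed random choices, a method has at most $2^n$ outputs. Its mean squared error on a sorted input with a uniformly random count is therefore $\Omega(4^{-n})$ for large $N$. So $R(n,\delta)=O(D(\delta))$ requires $n=\Omega(\ln(1/\delta))$.

### 4.4 Optimality

The profile $p_{h,r}$ also describes the hardest inputs. Appendix E uses it to prove the matching lower bound.

**Theorem 4.** *For every $n\ge1$ and $0<\delta<\frac12$, we have $R(n,\delta)\ge D(\delta)$. This remains true if the supremum is restricted to selectivities in any fixed nonempty open subinterval of $(0,1)$.*

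## 5. Relaxing the Assumptions

In this section, all suprema are over inputs with $\rho\in[\frac14,\frac34]$. The exponent $\alpha>0$ is fixed and $n\to\infty$.

**Unknown AUC.** We would like a single method that matches $D(\delta_y)$ at every quality level down to $n^{-\alpha}$. The best possible loss is

$$\Gamma(n,\alpha)=\inf_{\text{unbiased methods}}\ \sup_{N,y}\ \frac{\operatorname{deff}(y)}{D(\max\{\delta_y,n^{-\alpha}\})}.$$

A pilot sample can measure $\delta_y$ when mistakes are dense enough to be seen. Sparser mistakes have to be insured against separately at each distance from the decision threshold. Appendix F computes the cost.

**Theorem 5.** *$\Gamma(n,\alpha)\to1$ if $\alpha\le1$, and $\Gamma(n,\alpha)\to\ln\alpha+1/\alpha$ if $\alpha\ge1$.*

**Allowing bias.** Define $R_{\rm all}(n,\delta)$ like $R(n,\delta)$, but with the infimum over all methods. A biased method can ignore objects far from the threshold, where the AUC bound leaves room for few mistakes. Appendix G determines the gain.

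**Theorem 6.** *For fixed $\delta\in(0,\frac12)$, $R_{\rm all}(n,\delta)\to D(\delta)$. For $\delta=n^{-\alpha}$,*

$$R_{\rm all}(n,\delta)/D(\delta)\to\min\{1,1/\alpha\}.$$

## 6. Related Work

**Sampling with a classifier.** The closest work is [17], from which we take the problem and the decision to use only the ordering. Score-based strata are also used for classifier evaluation [12] and aggregation queries [11]. Adaptive methods learn the allocation [8] or the partition [4]. Prediction-powered and active inference [2, 19] use predictions as control variates, and OPAL [13] optimizes a smooth labeling policy. These works express accuracy through stratum or residual variances, or compare with an oracle design. We know of no earlier minimax result for counting in terms of ranking quality.

**Sampling theory.** $\mathsf{Draw}$ is a difference estimator with unequal probabilities [5]. What is new is the particular design and its variance identity. Our unbiased lower bound is an adaptive form of the Godambe–Joshi bound [10], proved by the Chapman–Robbins argument [6]. Aronow and Lopatto [3] solve a minimax design problem with a separate range constraint on each outcome, whereas an AUC constraint couples all outcomes. Novak [14] studies adaptive integration of exactly monotone functions.

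**ROC curves and search.** The profile $p_{h,r}$ is a conditional distribution function of Plackett's copula [15]. Its ROC curve has constant odds ratio, and the area formula in (3) is known [18]. The sum $\sum_i\sqrt{A_iB_i}$ is a Bhattacharyya coefficient, and inequalities between such coefficients and the AUC have been studied before [16]. Random pivots have been analyzed under inconsistent comparisons [1], and search has been studied in arrays with inversions [7]. We have not seen the unbiasedness in Lemma 2 stated, though it is elementary enough to be folklore.

## 7. Conclusion and Future Work

An ordering with AUC $1-\delta$ is worth a factor of $1/D(\delta)$ in sample size, and a simple sequential method realizes this factor without strata or calibrated scores.

Our results are worst-case guarantees. We have not run experiments, and stratification may do better on particular inputs. The methods behind Theorems 5 and 6 are designed to identify limiting constants, and their error terms decay slowly. Two open problems are the exact trade-off when a constant fraction of the population is sampled, and the analogue of Theorem 5 for vanishing selectivity.

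## Appendix A. Details on Draw

**Proof of Lemma 1.** The case $h=0$ is immediate. For $h>0$, $w$ is positive and continuous in $(x,r)\in[0,1]^2$, so it suffices to treat $0<r<1$.

Write $a=r-\frac12$, $c=\coth h$ and $p=p_{h,r}$. Since $w^2-z^2=(\frac14-a^2)(c^2-1)$, the endpoint values are

$$z(0)=ac-\tfrac12,\quad z(1)=ac+\tfrac12,\quad w(0)=\tfrac c2-a,\quad w(1)=\tfrac c2+a .$$

The derivatives of $\ln(w+z)$, $w$ and $zw$ are $1/w$, $z/w$ and $w+z^2/w$. Therefore

$$\int\frac1w=\ln\frac{c+1}{c-1}=2h,\qquad\int\frac zw=2a,\qquad\int\Big(w+\frac{z^2}w\Big)=2a^2c+\frac c2.\tag{5}$$

So $q$ is a density and $\int p=r$, which gives $\mathbb EY=\rho$.

Because $(2y-1)^2=1$,

$$\frac{(y-p)^2}q=\frac h2\Big(w+\frac{z^2}w-2(2y-1)z\Big).$$

With $a_0=\rho-\frac12$, identity (1) gives $\int(2y-1)z=v-2I+2aa_0c$. Using $v=\frac14-a_0^2$, we obtain

$$\mathbb E(Y-r)^2=h\Big(a^2c+\frac c4-v+2I-2aa_0c\Big)=hc(r-\rho)^2+h\big((c-1)v+2I\big).$$

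Subtracting $(r-\rho)^2$ proves the lemma. ∎

**Lemma 3.** *Let $0<\delta<\frac12$, $0<r<1$ and $p=p_{h(\delta),r}$. Then $\rho_p=r$, $\delta_p=\delta$, and*

$$\Big(\int\sqrt{p(1-p)}\Big)^2=r(1-r)D(\delta).$$

*Proof.* We have $\sqrt{p(1-p)}=\sqrt{r(1-r)}/(2w\sinh h)$, so the last claim follows from (3) and (5). Also $w-z^2/w=r(1-r)/(w\sinh^2h)$. Together with (5), this gives

$$\int\frac{z^2}w=a^2c+\frac c4-\frac{h\,r(1-r)}{\sinh^2h}.$$

Hence

$$\int(x-\tfrac12)p=\frac12\int(z-ac)\frac zw=\frac{r(1-r)}2\Big(c-\frac h{\sinh^2h}\Big).$$

Now (1) and (3) give $\delta_p=\delta$. ∎

**Inputs from profiles.** For a piecewise continuous profile $p$ with $v_p>0$, define a distribution $\mu_K(p)$ on inputs of size $N=K^2$ as follows. Split the objects into $K$ consecutive blocks of size $K$. In each block independently, make a uniformly random subset positive. Its size is $Kp(x)$ rounded to the nearest integer, where $x$ is the midpoint of the block.

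As $K\to\infty$, $\int_0^xy\to\int_0^xp$ uniformly in $x$ and over the support of $\mu_K(p)$. By (1), $\rho\to\rho_p$ and $\delta_y\to\delta_p$ uniformly over the support.

## Appendix B. Details on Stratification

Let $h=h(\delta)$ and $s=1/(e^{2h}-1)$, so that $D(\delta)=2h(s+\delta)$. Let $f(x)$ be $s$ plus the fraction of positives to the left of $x$. Let $g(x)$ be $s$ plus the fraction of negatives to the right of $x$.

**Upper bound.** By the definition of $\delta_y$,

$$\int_0^1(g\,df-f\,dg)=2(s+\delta_y).\tag{6}$$

The ratio $f/g$ increases continuously from $e^{-2h}$ to $e^{2h}$. Cut so that it grows by the factor $e^{4u}$ in each stratum.

Suppose that in stratum $i$, $f$ rises from $f_0$ to $\xi f_0$ and $g$ falls from $\zeta g_0$ to $g_0$. Then $\xi\zeta=e^{4u}$, so $\theta:=\xi+\zeta-2\ge2(e^{2u}-1)$. The stratum contributes at least $g_0A_i+f_0B_i=f_0g_0\theta$ to (6). On the other hand,

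$$A_iB_i=f_0g_0(e^{4u}-1-\theta)\le f_0g_0\theta\cdot\frac{e^{2u}-1}2 .$$

Summing gives $\sum_iA_iB_i\le(e^{2u}-1)(s+\delta)$. By Cauchy–Schwarz, $L_H(y)\le H(e^{2u}-1)(s+\delta)$, which is the stated bound.

**Lower bound.** For the profile $p_{h,1/2}$, integration gives $f=w+z$ and $g=w-z$. Thus $fg=1/(4\sinh^2h)$, and $\ln f$ increases by $2h$ in total. If it increases by $2u_i$ in stratum $i$, then $A_iB_i=\sinh^2u_i/\sinh^2h$. Since $\sum_iu_i=h$, convexity yields

$$\sum_i\sqrt{A_iB_i}\ge\frac{H\sinh u}{\sinh h}=\sqrt{D(\delta)}\,\frac{\sinh u}u .$$

Apply this with $\delta'<\delta$ in place of $\delta$. For large $K$, inputs from $\mu_K(p_{h(\delta'),1/2})$ have $\delta_y\le\delta$. Their sums $\sum_i\sqrt{A_iB_i}$ converge to those of the profile, uniformly over all cuts. Letting $K\to\infty$ and then $\delta'\uparrow\delta$ proves Theorem 1. ∎

## Appendix C. Details on SeqDraw

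Each $Y$ has conditional mean $\rho$ given the past. So every $\hat\rho_k$ is unbiased, and is uncorrelated with the next $Y$.

Let $V=\varphi(h,\max\{\delta,\delta_y\})v$. We show by induction that $\operatorname{Var}\hat\rho_k\le V/m_k$. This holds for $k=1$ because $V\ge Dv$. Clipping does not increase the distance to $\rho$, so Lemma 1 gives $\operatorname{Var}Y\le V(1+b/m_k)$. Hence

$$\operatorname{Var}\hat\rho_{k+1}\le\frac V{m_k}\cdot\frac{(m_k+b)^2+(m_k+b)}{(m_k+b+1)^2}=\frac V{m_{k+1}} .$$

Since $\ln(1+1/t)\ge1/(t+\frac12)$ for $t>0$, each step increases $m_k+(b+\frac12)\ln m_k$ by at least

$$\frac{m_k}{m_k+b}+\frac{b+\frac12}{m_k+b+\frac12}\ge1 .$$

Summing, and using $m_1=D$ and $m_n\le n$, proves Theorem 2. ∎

## Appendix D. Details on Search and WarmDraw

**Proof of Lemma 2.** Let $J_j$ be the interval after $j$ steps. Let $P_j$ and $Q_j$ be the measures of its positive and negative parts, and let $I_j\le I$ be the area of inverted pairs inside it. Put $M_j=1-\max J_j+P_j$, so that $M_0=\rho$.

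A positive pivot raises $M_j$ by the measure of negatives to its right in $J_j$. A negative pivot lowers $M_j$ by the measure of positives to its left in $J_j$. Integrated over the pivot, each of these two amounts equals $I_j$. They are bounded by $Q_j$ and $P_j$, respectively. So, given the past, $\Delta_j=M_{j+1}-M_j$ satisfies

$$\mathbb E\Delta_j=0,\qquad\mathbb E|\Delta_j|=\frac{2I_j}{|J_j|},\qquad\mathbb E\Delta_j^2\le\frac{(Q_j+P_j)I_j}{|J_j|}\le I .$$

Given a positive pivot, $P_{j+1}$ is uniform on $[0,P_j]$ and $Q_{j+1}\le Q_j$. The negative case is symmetric. Hence $\mathbb E[P_kQ_k]\le2^{-k}v$. Given the first $k$ steps, $T$ has mean $M_k$ and variance $P_kQ_k$. This proves the claims about the mean and variance.

For the tail bound, let $\tau$ be the first $j\le k$ with $|J_j|\le t$, or $k$ if there is none. With probability at least $\frac12$, a step shrinks the interval to at most $\frac34$ of its length. So the expected number of steps with $|J_j|\in(t(\frac43)^i,t(\frac43)^{i+1}]$ is at most 2, and $\mathbb E\sum_{j<\tau}1/|J_j|\le8/t$. Thus $\mathbb E|M_\tau-\rho|\le16I/t$, and

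$$\Pr[|M_\tau-\rho|>t]\le16I/t^2 .$$

Both $T$ and $M_\tau$ lie in $1-J_\tau$. Hence $|T-M_\tau|>t$ forces $\tau=k$ and $|T-M_k|>t$, which has probability at most $2^{-k}v/t^2$. ∎

**Proof of Theorem 3.** The last stage is conditionally unbiased on every input. Now suppose $\delta_y\le\delta$, and write $L=\ln(1/\delta)$, $D=D(\delta)$ and $m=\lceil\sqrt{nL}\rceil$.

By Lemma 2, each search errs by more than $t$ with probability at most $68\delta v/t^2$. The median does so with probability at most $3(68\delta v/t^2)^2$. Integrating this tail gives $\mathbb E(r_1-\rho)^2=O(\delta v)$.

By (4), $b(h)\delta\le D/2$, so Lemma 1 gives $\mathbb E(r_2-\rho)^2=O(Dv/m)$. Also $b(h)=O(L)$. A second application of Lemma 1 bounds the final variance by

$$\frac{Dv\,(1+O(L/m))}{n-m-O(L)}=\frac{Dv}n\Big(1+O\big(\sqrt{L/n}\big)\Big).\qquad∎$$

## Appendix E. Details on the Lower Bound

We may assume that a method never queries the same object twice.

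**Lemma 4.** *Fix $n$, a piecewise continuous profile $p$, and an interval $S$ on which $p$ is bounded away from 0 and 1. Run an unbiased method on $y\sim\mu_K(p)$, and let $\nu(S)$ be its expected number of queries to blocks contained in $S$. As $K\to\infty$,*

$$\mathbb E(\hat\rho-\rho)^2\ \ge\ \frac{\big(\int_S\sqrt{p(1-p)}\big)^2-o(1)}{\nu(S)+o(1)} .$$

*Proof.* Note that $\rho$ is constant on the support of $\mu_K(p)$. Let block $j\subseteq S$ have $k_j=Kp_j$ positives, and put $\sigma_j=\sqrt{p_j(1-p_j)}$.

Compare $\mu_K(p)$ with the distribution having $k_j+1$ positives in block $j$. Suppose a run sees $a_j$ positives and $c_j$ negatives in that block. For large $K$, the likelihood ratio of its transcript, including its random choices, is

$$\Lambda_j=\frac{k_j+1}{k_j+1-a_j}\cdot\frac{K-k_j-c_j}{K-k_j}=1+\frac1K\Big(\frac{a_j}{p_j}-\frac{c_j}{1-p_j}\Big)+O(K^{-2}).$$

It equals 1 for all but at most $n$ blocks. Unbiasedness under both distributions gives $\mathbb E[(\hat\rho-\rho)(\Lambda_j-1)]=K^{-2}$. So $Z=K\sum_j\sigma_j(\Lambda_j-1)$ satisfies

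$$\mathbb E[(\hat\rho-\rho)Z]=\frac1K\sum_j\sigma_j\longrightarrow\int_S\sqrt{p(1-p)} .$$

Moreover, $Z=\sum_{i\le n}\xi_i+O(1/K)$. Here $\xi_i=(\text{answer}_i-p_j)/\sigma_j$ if query $i$ falls in a block $j\subseteq S$, and $\xi_i=0$ otherwise. Given the past, a query to block $j$ is positive with probability $p_j+O(1/K)$. In that case $\xi_i$ has conditional mean $O(1/K)$ and second moment $1+O(1/K)$. Hence $\mathbb EZ^2=\nu(S)+O(1/K)$, and Cauchy–Schwarz completes the proof. ∎

**Proof of Theorem 4.** Take $\delta'<\delta$, take $r$ in the given interval, and let $p=p_{h(\delta'),r}$. For large $K$, every input in the support of $\mu_K(p)$ has $\delta_y\le\delta$ and selectivity in that interval. Apply Lemma 4 with $S=[0,1]$ and $\nu(S)\le n$. By Lemma 3, the worst-case design effect is at least $D(\delta')$. Let $\delta'\uparrow\delta$. ∎

**Compressed profiles.** The remaining lower bounds use a variant. For $0<\varepsilon<\frac12$ and $0<\omega\le1$, let $W$ be the central interval of length $\omega$. Let $p^{\varepsilon,\omega}$ be $p_{h(\varepsilon),1/2}$ rescaled to $W$, extended by 0 on the left and 1 on the right. By Lemma 3, this profile satisfies

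$$\rho_p=\tfrac12,\qquad\delta_p=\omega^2\varepsilon,\qquad\Big(\int_W\sqrt{p(1-p)}\Big)^2=\frac{\omega^2D(\varepsilon)}4.\tag{7}$$

On $W$, both $p$ and $1-p$ are at least $1/(e^{2h(\varepsilon)}+1)$.

## Appendix F. Details on Unknown AUC

Theorem 4 gives $\Gamma\ge1$, and $\Gamma$ is nondecreasing in $\alpha$. So it suffices to prove the upper bound for $\alpha\ge1$ and the lower bound for $\alpha>1$. Write

$$\lambda=\ln n,\qquad\delta_0=n^{-\alpha},\qquad\bar\delta=\max\{\delta_y,\delta_0\}.$$

All asymptotic estimates are uniform over inputs with $\rho\in[\frac14,\frac34]$.

### F.1 Upper Bound

**Threshold.** By Lemma 2, $\mathsf{Search}(\lceil\log_2(1/\delta_0)\rceil)$ has variance $O(\lambda\bar\delta)$. Let $1-t$ be the median of $O(\lambda)$ averages, each of $O(\lambda^2)$ runs. This takes $O(\lambda^4)$ queries. By the Chebyshev and Hoeffding inequalities, except with probability $n^{-\alpha-2}$,

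$$(1-t-\rho)^2\le\bar\delta/\lambda.\tag{8}$$

Extend $y$ by 0 to the left of $[0,1]$ and by 1 to the right. Put

$$d(x)=|x-t|,\qquad e(x)=|y(x)-\mathbf 1[x>t]|,\qquad F=\int d\,e .$$

Under (8), identity (2) gives $v\delta_y\le F\le(1+o(1))v\bar\delta$.

For a density $q$ that is positive on $[0,1]$ and $X\sim q$, the estimator

$$1-t+\frac{y(X)-\mathbf 1[X>t]}{q(X)}\tag{9}$$

is unbiased and has variance at most $\int e/q$.

**Pilot.** Draw $m=\lceil n/\lambda\rceil$ points from the density $q_0=1/(Z_0\max\{d,\delta_0\})$ on $\{d\le1\}$, where $Z_0=2+2\alpha\lambda$. Let $\hat F$ be the average of $d\,e/q_0$ over these points. Its terms lie in $[0,Z_0]$ and have mean $F$. Put $\eta=\exp(-\sqrt\lambda)$. By Hoeffding's inequality, except with probability $\exp(-n^{1-o(1)})$,

$$|\hat F-F|\le\eta/\lambda.\tag{10}$$

The method returns the average of $n-o(n)$ further draws, chosen according to the two cases below. These draws are conditionally unbiased on every input. Their conditional variance is always $O(\lambda)$, and $D(\bar\delta)\ge n^{-\alpha}$. So failures of (8) or (10) contribute negligibly. It remains to bound the expected variance of one draw by $(\ln\alpha+1/\alpha+o(1))vD(\bar\delta)$.

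**Case $\hat F>\eta$.** Use $\mathsf{Draw}(h(\hat\delta),1-t)$ with $\hat\delta=\hat F/(t(1-t))$, taking $h=0$ if the denominator vanishes. Under (8) and (10), we have $\bar\delta=\delta_y$ and $\hat\delta=(1+o(1))\delta_y$. By Lemma 1, (4) and (8), the variance is at most $(1+o(1))\,v\,\varphi(h(\hat\delta),\delta_y)$. Finally,

$$\varphi(h(\hat\delta),\delta_y)\le\max\{1,\delta_y/\hat\delta\}\,D(\hat\delta)\le(1+o(1))D(\delta_y),$$

where the last step uses concavity and monotonicity of $D$.

**Case $\hat F\le\eta$.** Put $G=\max\{\hat F,\delta_0\}$ and $d_0=\sqrt G/\lambda$. Use (9) with

$$q=\frac1{Z\,\Psi\max\{d,d_0\}}\ \text{ on }\{d\le1\},\qquad\Psi=\ln\frac1{\max\{G,d^2/n\}}\le\alpha\lambda,$$

where $Z$ is the normalizing constant. If $G\ge1/n$, then

$$Z=1+\frac{2+2\ln\lambda}{\ln(1/G)}=1+o(1).$$

Otherwise $G=n^{-\beta}$ with $1<\beta\le\alpha$. Splitting the integral at $d=\sqrt{nG}$ gives

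$$Z=\frac{\lambda+2+2\ln\lambda}{\beta\lambda}+\ln\beta\le\frac1\alpha+\ln\alpha+o(1).$$

The variance of a draw is at most $Z\big(\int d\,e\,\Psi+\alpha G/\lambda\big)$. Since $\mathbb EG\le F+\delta_0=O(\bar\delta)$, the second term is negligible.

For the first term, (10) lets us assume $F\le2\eta$. Then $\bar\delta=O(\eta)$, so $\ln\lambda=o(\ln(1/\bar\delta))$. Put $d_*=\sqrt{n\bar\delta}/\lambda^3$ and $F_*=\int_{d\le d_*}d\,e$. Where $d>d_*$, we have $\Psi\le\ln(1/\bar\delta)+6\ln\lambda$. For the region $d\le d_*$ there are two possibilities.

- If $F_*\le\bar\delta/\lambda$, the region contributes at most $\alpha\bar\delta=o(D(\bar\delta))$.
- Otherwise, consider the part of $\hat F$ coming from this region. It has mean $F_*$ and terms at most $Z_0d_*^2$, so its variance is at most $Z_0d_*^2F_*/m=O(\bar\delta F_*/\lambda^4)$. By Chebyshev's inequality, $\hat F\ge F_*/2$ except with probability $O(\lambda^{-3})$. When this holds, $\Psi\le\ln(1/\bar\delta)+\ln(2\lambda)$ everywhere. The exceptional event contributes $O(\lambda^{-3})\,\alpha\lambda F=o(\bar\delta)$.

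Thus, apart from terms with expectation $o(D(\bar\delta))$,

$$\int d\,e\,\Psi\le(1+o(1))F\ln(1/\bar\delta)\le(1+o(1))vD(\bar\delta).$$

Multiplying by $Z$ proves the upper bound.

### F.2 Lower Bound

Consider an unbiased method whose ratio is at most $\Gamma$. Take the base profile $p^0=p^{1/n,\omega}$ with $\omega^2=n\delta_0$, so that $\delta_{p^0}=\delta_0$. For each $n$, we first let $K\to\infty$ along a subsequence on which the finitely many expected query counts below converge. Let $\nu$ denote these counts under $p^0$.

By Lemma 4 and (7),

$$\nu(W)\ge\frac n\Gamma\cdot\frac{\omega^2D(1/n)}{D(\delta_0)}=\frac n\Gamma\Big(\frac1\alpha-o(1)\Big).\tag{11}$$

Fix $\kappa\in(0,1)$ and let $s_j=\omega\lambda^2(1+\kappa)^j$. For each $j\ge0$ with $s_{j+1}\le\frac12$, the set $\{s_j\le|x-\frac12|<s_{j+1}\}$ consists of two *bands*. There are $O(\lambda)$ bands, disjoint from one another and from $W$.

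For one band $S$, obtain $p^S$ from $p^0$ by moving its value on $S$ toward $\frac12$ by $\gamma=1/(n\lambda^2)$. Apply (2) at $t=\frac12$, and note that $\gamma s_j^2\ge\lambda^2\delta_0$. This gives

$$\max\{\delta_{p^S},\delta_0\}\le(4+o(1))\,\kappa(1+\kappa)\gamma s_j^2 .$$

So the method's mean squared error under $p^S$ is at most

$$(1+o(1))\,\frac\Gamma n\,\kappa(1+\kappa)\gamma s_j^2\ln(n/s_j^2).$$

Lemma 4 bounds the same error below by $(\kappa s_j)^2\gamma(1-\gamma)/\nu^S(S)$, where $\nu^S$ counts queries under $p^S$. Hence

$$\nu^S(S)\ge(1-o(1))\,\frac n\Gamma\cdot\frac\kappa{(1+\kappa)\ln(n/s_j^2)}.\tag{12}$$

Couple the inputs for $p^0$ and $p^S$ so that they differ only in the added mistakes. The two runs agree unless the base run queries one of these. In the limit $K\to\infty$, this has probability at most $n\gamma=\lambda^{-2}$. Therefore $\nu(S)\ge\nu^S(S)-n/\lambda^2$.

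The numbers $\ln(n/s_j^2)$ decrease from $(\alpha-o(1))\lambda$ to $(1+o(1))\lambda$ in steps of $2\ln(1+\kappa)$. Their reciprocals sum to $(\ln\alpha+o(1))/(2\ln(1+\kappa))$. Summing (12) over the bands on both sides and adding (11), we get

$$n\ge\frac n\Gamma\Big(\frac1\alpha+\frac{\kappa\ln\alpha}{(1+\kappa)\ln(1+\kappa)}-o(1)\Big)-O(n/\lambda).$$

Letting $n\to\infty$ and then $\kappa\to0$ proves Theorem 5. ∎

## Appendix G. Details on Biased Methods

**Upper bound.** Theorem 3 covers fixed $\delta$ and $\alpha\le1$. For $\delta=n^{-\alpha}$ with $\alpha>1$, compute $t$ as in Appendix F and keep the notation used there. Set $d_0=\sqrt\delta/\lambda$ and $d_1=\sqrt{n\delta}$. Average (9) over the remaining queries, using

$$q=\frac1{Z\max\{d,d_0\}}\ \text{ on }\{d\le d_1\},\qquad Z=2+2\ln(d_1/d_0)\sim\lambda,$$

and clip the result to $[0,1]$.

Under (8), each draw has variance at most $Z(F+d_0^2)\le(1+o(1))v\delta\lambda$. The bias is at most $\int_{d>d_1}e\le F/d_1$, whose square is $O(\delta/n)$. Failure of (8) adds at most $n^{-\alpha-2}$ to the mean squared error. So the design effect is at most

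$$(1+o(1))\,\delta\lambda=(1/\alpha+o(1))D(\delta).$$

**Lower bound.** We use the van Trees inequality [9] in the following form. Let $\tau$ have density $\tau_0^{-1}\cos^2(\pi\tau/2\tau_0)$ on $[-\tau_0,\tau_0]$. Suppose an observation takes finitely many values, with probabilities that are positive and smooth in $\tau$, and has Fisher information at most $\mathcal I$. Then, for smooth $\psi$, every estimator $\hat\psi$ satisfies

$$\mathbb E(\hat\psi-\psi(\tau))^2\ge\frac{(\mathbb E\psi'(\tau))^2}{\mathcal I+\pi^2/\tau_0^2}.$$

Fix $\kappa\in(0,1)$ and put

$$\delta'=(1-\kappa)\delta,\qquad\varepsilon=\max\{\delta',\lambda^6/n\},\qquad\omega^2=\delta'/\varepsilon,\qquad\tau_0=\lambda/\sqrt n .$$

Let $p=p^{\varepsilon,\omega}$. For large $n$, both $p$ and $1-p$ are at least $\lambda^4/n$ on $W$. Write $p=\sin^2\theta$ with $\theta\in[0,\pi/2]$. Define $p_\tau=\sin^2(\theta+\tau)$ on $W$ and $p_\tau=p$ elsewhere. On $W$, both $p_\tau/p$ and $(1-p_\tau)/(1-p)$ are $1+O(1/\lambda)$. Consequently $\rho_{p_\tau}=\frac12+o(1)$ and $\delta_{p_\tau}=(1+o(1))\delta'<\delta$.

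Give object $i$ an independent label with mean $p_\tau(i/N)$, and let $\psi(\tau)$ be the average of these means. A new query in $W$ has Fisher information 4, and any other query has information 0. So, for each fixed value of the method's random choices, its transcript has information at most $4n$. For sufficiently large $N$,

$$\psi'(\tau)=(2+o(1))\int_W\sqrt{p(1-p)} .$$

The van Trees inequality and (7) now give

$$\mathbb E(\hat\rho-\psi(\tau))^2\ge(1-o(1))\,\frac{\omega^2D(\varepsilon)}{4n}.$$

We may assume $\hat\rho\in[0,1]$. As $N\to\infty$, the probability that $\delta_y\le\delta$ and $\rho\in[\frac14,\frac34]$ tends to 1, and $\mathbb E(\rho-\psi(\tau))^2\to0$. Since $v\le\frac14$, it follows that

$$R_{\rm all}(n,\delta)\ge(1-o(1))\,\delta'D(\varepsilon)/\varepsilon .$$

For fixed $\delta$, the right side tends to $D(\delta')$. For $\delta=n^{-\alpha}$, it equals $(1-o(1))\,\delta'\min\{\alpha,1\}\ln n$. Letting $\kappa\to0$ proves Theorem 6. ∎
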